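# Conditioning with Partial Confidence Is a Universal Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson (2025) asks whether every learner can be captured by Bayesian updates on a much larger belief space. We answer this question, and identify a rule that does capture every learner. Bayes' rule on a larger space reproduces exactly the learners whose updates commute. Conditioning with any fixed confidence strictly between 0 and 1 reproduces, to any accuracy, every learner given by a smooth vector field, and it needs only **two** additional worlds. Two is optimal. With one additional world (and at least three to begin with), the learners captured are precisely those that never expand volume in log-odds. When observations are marginal distributions, as in Jeffrey's rule, positive rational update maps can be reproduced exactly. It follows that there are four fixed marginals for which the convergence of iterative proportional fitting is undecidable.

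## 1 Introduction

Is every learner a Bayesian in disguise? Many useful ways of learning do not look like Bayes' rule, but they might become instances of it once enough hypotheses are added. Richardson (2025) develops a theory of learners that take each observation with a degree of *confidence*, and locates the Bayesian ones within it. He then asks whether Bayesian updates on a much larger belief space can capture all learners, or whether some natural learners provably escape them.

Some do escape. The universality that he asks about belongs instead to the first and simplest example in his theory.

**Example 1 (Partial conditioning).** An agent with belief $P$ hears that an event $A$ has occurred, and trusts the report to degree $\alpha$. It adopts
$$C_A(P)=(1-\alpha)P+\alpha\,(P\mid A).$$
Economists study such rules as models of conservatism (Epstein, 2006; Kovach, 2021). When $\alpha=1$, the order of compatible reports is irrelevant. When $\alpha<1$, order matters. Hearing $A$ and then its complement leaves the probability of $A$ lower by $\alpha^2$ than hearing them the other way round. □

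**Example 2 (Training a network).** A network with $d$ weights learns from a data point by following the gradient of a smooth loss, and the training time measures its confidence. This seems far richer than Example 1. Yet we will show that it can be carried out by an agent with only $d+3$ possible worlds, which does nothing but condition on events with confidence $1/2$. The weights are $d$ of the agent's log-odds. Each data point is translated into a list of events, and the list does not depend on the current weights. □

**Example 3 (Fitting marginals).** Jeffrey's rule (1965) gives the blocks of a partition prescribed probabilities and preserves the odds within each block. Cycling through several such observations is *iterative proportional fitting* (Deming and Stephan, 1940). We will show that four fixed observations can run any computer program, with the program stored in the prior. □

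Earlier universality results tailor the dynamics to the task. Sauerwald and Beierle (2022) construct belief change operators that simulate Turing machines. Andrade et al. (2021, 2022) construct games in which replicator dynamics imitates a given system or machine. In the theory of deep networks, suitably designed finite families of vector fields or maps are universal (Cuchiero et al., 2020; Cai, 2024). Our main theorem has no such freedom. The rule, the confidence and the sample space are fixed in advance, and only the list of events is chosen.

**Contributions.** Section 2 defines what it means for one learner to capture another. Section 3 characterizes the learners that are Bayesian on a larger space. Section 4 contains the main result: partial conditioning is universal with two extra worlds, and not with one. Section 5 gives exact simulation and undecidability for Jeffrey's rule. The proofs are in Appendix A.

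## 2 A Formal Model of Capturing a Learner

### 2.1 Beliefs and Learners

Let $S=\{0,1,\dots,d\}$ with $d\ge1$. For a finite set $W$, write $\Delta^\circ W$ for the strictly positive distributions on $W$. If $W\supseteq S$ and $P\in\Delta^\circ W$, define the log-odds $u(P)\in\mathbb R^d$ by
$$u_i(P)=\log\frac{P(i)}{P(0)},\qquad i=1,\dots,d .$$
They carry the same information as $P\mid S$, and they identify $\Delta^\circ S$ with $\mathbb R^d$.

In Richardson's vector field representation, a learner assigns a vector field $V$ to each observation. Learning that observation with additive confidence $t$ means following $V$ for time $t$. We write $\exp(tV)$ for this map, defined on the open set of points whose trajectories exist that long. We take $V$ to be a smooth field on $\mathbb R^d$. This includes learners on other manifolds, since we can embed the manifold as a closed submanifold and extend the field.

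### 2.2 Lessons

Fix a confidence $\alpha\in(0,1)$. A *lesson* is a finite list of nonempty events $A_1,\dots,A_n\subseteq W$. It acts on beliefs by $C=C_{A_n}\circ\dots\circ C_{A_1}$.

**Definition 1.** Let $W$ consist of $S$ and $k$ further worlds, and let $U\subseteq\mathbb R^d$ be open. A continuous map $F:U\to\mathbb R^d$ is *attainable with $k$ extra worlds* if, for every compact $K\subset U$ and every $\varepsilon>0$, some lesson $C$ satisfies
$$\big|u(C(P))-F(u(P))\big|\le\varepsilon\qquad\text{for all }P\in\Delta^\circ W\text{ with }u(P)\in K .$$
A field $V$ is *captured with $k$ extra worlds* if $\exp(tV)$ is attainable for every $t\ge0$. □

One lesson must serve all these priors at once, so it cannot simply steer a known belief to a known target. Nothing is assumed about the probabilities of the extra worlds, so lessons can be chained. By uniform continuity on compact sets, attainable maps are closed under composition. They are also closed under locally uniform limits. In particular, capturing a learner lets us track any finite stream of its observations.

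## 3 What Bayes' Rule Captures

Under Definition 1, Bayesian updates would only translate the log-odds. So we give Bayes' rule a more generous definition, in which the learner's belief is a marginal of a belief on an arbitrary space.

Let $\Phi$ be a finite set of observations, each with its confidence attached, and let $F_\phi:\Delta^\circ S\to\Delta^\circ S$ be the update for $\phi\in\Phi$.

**Definition 2.** The learner $(F_\phi)$ is *Bayesian on a larger space* if there are a measurable space $\mathcal H$, a measurable map $\mathcal H\to S$, likelihoods $L_\phi:\mathcal H\to[0,\infty)$, and a prior $P_\theta$ on $\mathcal H$ for each $\theta\in\Delta^\circ S$, with the following property. For all $n\ge0$ and $\phi_1,\dots,\phi_n$, the posterior proportional to $L_{\phi_1}\cdots L_{\phi_n}P_\theta$ exists, and its marginal on $S$ is $F_{\phi_n}\circ\dots\circ F_{\phi_1}(\theta)$. □

**Theorem 1.** *A learner is Bayesian on a larger space if and only if its updates commute. If they commute and only a bounded number of observations has to be matched, the priors can be finitely supported and the likelihoods can lie in $(0,1]$.*

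So the learner of Example 1 is not Bayesian on any space. Every Bayesian model misses it by at least $\alpha^2/2$ after two observations. The substance of the theorem is the converse: order is the *only* obstruction, however irregular the updates are.

Over an infinite horizon our likelihoods are unbounded, so they should be read as densities. This is unavoidable. If $0\le L\le1$, the ratio $\int L^{n+1}d\mu\big/\int L^nd\mu$ is nondecreasing and bounded. The change in log-odds under a repeated observation then converges, which excludes a learner that alternates between two beliefs.

Definition 2, like Richardson's, requires an observation to have the same likelihood whenever it arrives. Without such a requirement, almost any change of belief is conditioning on a larger space (Diaconis and Zabell, 1982; Shmaya and Yariv, 2016). Our proof solves a moment problem with rapidly growing weights, in the spirit of Boas (1939).

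## 4 Two Extra Worlds

**Theorem 2.** *Fix any confidence $\alpha\in(0,1)$ and any $d\ge1$.*

*(a) Every smooth vector field on $\mathbb R^d$ is captured with two extra worlds.*

*(b) A smooth field captured with at most one extra world satisfies $\operatorname{div}V\le0$ everywhere. Conversely, if $d\ge2$, every smooth field with $\operatorname{div}V\le0$ is captured with one extra world.*

*(c) Every continuous map $\mathbb R^d\to\mathbb R^d$ is attainable with $d+1$ extra worlds.*

The number two does not depend on the learner, the dimension, the confidence or the accuracy. Gradient descent on a loss $\ell$ has divergence $-\Delta\ell$, so for $d\ge2$ one extra world handles every smooth convex loss. Part (c) covers updates that do not come from flows, at the cost of doubling the sample space.

### 4.1 Three Basic Moves

Conditioning on $A$ multiplies the weights in $A$ by a factor that depends on $P(A)$. If one world dominates $A$, the factor depends on that world alone, and the other worlds in $A$ record it. This gives the following moves.

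**Proposition 3.** *The following maps are attainable with one extra world:*

*(a) all translations of $\mathbb R^d$;*

*(b) the flow of the field $e^{-u_1}e_1$, where $e_1$ is the first basis vector;*

*(c) all linear maps in $SL_d(\mathbb Z)$.*

Conjugating (b) by (c) gives the fields $e^{-m\cdot u}v$ for all integer vectors with $m\cdot v=1$. Each contracts volume, and we can only run it forwards. But as $v$ grows, the contraction becomes negligible beside the motion perpendicular to $m$, and that motion is available in both directions. The resulting shears span a dense set of divergence-free fields. Building flows from shears is the method of Andersén and Lempert (1992), extended to tori by Varolin (2001). Sums of fields are obtained by fine interleaving, as in Richardson's parallel observations.

### 4.2 Why One World Is Not Enough

**Proposition 4.** *Let $W=S\cup\{*\}$. Let $P_u$ be the belief with log-odds $u$ and $P_u(*)=P_u(0)$. For every lesson $C$, the map $u\mapsto u(C(P_u))$ has Jacobian determinant at most 1 in absolute value. This holds even if the confidence varies from step to step.*

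A second extra world removes the obstruction. It supplies one more coordinate, which can shrink while the others expand.

## 5 Exact Simulation and Jeffrey's Rule

A *Jeffrey observation* is a partition of $W$ with a positive probability $\pi_B$ for each block $B$. It sends $P$ to $\sum_B\pi_B\,(P\mid B)$. With these observations the approximation error can be removed. We now store $d$ parameters in $d$ disjoint pairs of worlds $(a_i,b_i)$, as
$$x_i(P)=\frac{P(a_i)}{P(a_i)+P(b_i)} .$$

**Theorem 5.** *Let $F:[0,1]^d\to(0,1)^d$ be a rational map whose denominators do not vanish on the cube. There are a set $W$ of $O(d)$ worlds and a finite composition $J$ of Jeffrey updates such that $x(J(P))=F(x(P))$ for every $P\in\Delta^\circ W$. The implied constant is absolute.*

Jeffrey updates are rational maps, so no irrational $F$ can be realized in this way. The proof eliminates subtraction with a positivity certificate, as Mossel and Peres (2005) do when simulating coins.

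Suppose that an agent cycles through a fixed list of Jeffrey observations. Call one pass a *round*. The beliefs at the ends of rounds converge if the observations are consistent (Csiszár, 1975). They also converge for any two observations, consistent or not (Gietl and Reffel, 2013; Brossard and Leuridan, 2016). For four observations there can be no effective criterion.

**Theorem 6.** *There are a finite set $W$ and four Jeffrey observations with rational probabilities for which the following problem is undecidable: given a rational prior in $\Delta^\circ W$, do the beliefs at the ends of rounds converge?*

The proof runs a counter machine inside a polynomial map of a cube. Cardona et al. (2021) earlier obtained Turing completeness for polynomial flows on a sphere.

## 6 Conclusion

Enlarging the belief space lets Bayes' rule imitate every learner that ignores order, and no others. Lowering the confidence of conditioning by any amount has a much larger effect: two more worlds then suffice for every smooth learner.

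These results concern what can be expressed. We give no useful bound on the length of a lesson, and Theorem 2 is an approximation on compact sets. We have not characterized what one extra world captures when $d=1$, or determined whether Theorem 6 holds with three observations. Richardson's separate question of how confidence should be chosen is not addressed here.

## A Proofs of Main Results

### A.1 Bayesian Learners (Theorem 1)

Products of likelihoods do not depend on order, so the updates of a Bayesian learner commute.

Conversely, suppose that they commute. Let $k=|\Phi|$, and take $\mathcal H=S\times(0,\infty)^k$ with $L_\phi(s,z)=z_\phi$. Fix $\theta$. For a vector of counts $n\in\mathbb N^k$, let $\theta_n$ be the learner's belief after those observations. Choose $a_n\ge0$ with
$$e^{-a_n}\sum_{j\in\mathbb Z^k}e^{-|j|^2}\le\tfrac13\min_s\theta_n(s).$$

Let $\Lambda(y)=\psi(|y|^2)$ on $\mathbb R^k$, with $\psi$ smooth and convex. Then $\nabla^2\Lambda(y)\succeq2\psi'(|y|^2)I$. If $\psi'$ is large enough, we have $\nabla^2\Lambda\succeq2I$ everywhere, and $\nabla^2\Lambda\succeq(2+2a_n)I$ on the unit ball about each $n$. For $m\ne n$ in $\mathbb N^k$, let $e$ be the unit vector from $n$ towards $m$. Then
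$$D(n,m):=\Lambda(n)-\Lambda(m)-\nabla\Lambda(m)\cdot(n-m)=\int_0^{|m-n|}\tau\,\partial_e^2\Lambda(n+\tau e)\,d\tau\ \ge\ |m-n|^2+a_n .$$

Put $R_{nm}=e^{-D(n,m)}$ for $m\neq n$, and $R_{nn}=0$. Fix $s\in S$, and give sequences the norm $\|\xi\|=\sup_n|\xi_n|/\theta_n(s)$. Since $\theta_m(s)\le1$, the choice of $a_n$ gives $\|R\|\le1/3$. By the Neumann series, the equation $(I+R)\xi^s=(\theta_n(s))_n$ has a solution within distance $1/2$ of its right side. Hence every $\xi^s_m$ is positive.

Give the hypothesis $(s,e^{\nabla\Lambda(m)})$ prior weight
$$\xi^s_m\exp\big(\Lambda(m)-m\cdot\nabla\Lambda(m)\big).$$
After observations with counts $n$, the total weight on $s$ is
$$e^{\Lambda(n)}\sum_m e^{-D(n,m)}\xi^s_m=e^{\Lambda(n)}\theta_n(s).$$
This is finite, and normalizing gives $\theta_n$.

For a bounded horizon, restrict $n$ and $m$ to the finitely many relevant count vectors. Then divide all likelihoods by a common constant. ∎

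### A.2 The Basic Moves (Proposition 3)

Write $\beta=1-\alpha$, $\kappa=\alpha/\beta$ and $r_i=e^{u_i}$, and call the extra world $*$. Up to normalization,
$$C_A\text{ multiplies the weight of each world in }A\text{ by }1+\kappa/P(A).\tag{1}$$

Suppose we condition $N$ times on $A$ and then $j\ge0$ times on $A^c$. This preserves $P\mid A$ and $P\mid A^c$. Whatever the prior, it makes $P(A)=\beta^j$ up to relative error $\beta^N$. We call this *setting* $P(A)=\beta^j$, and we take $N$ large enough for the error to be negligible. Setting $P(S)$ or $P(*)$ does not change $u$. All limits below are uniform over priors whose log-odds lie in a given compact set.

**(a)** Set $P(S)=\beta^j$ and condition on $B\cup\{*\}$, where $B\subseteq S$. As $j\to\infty$, the factor in (1) tends to $1+\kappa$. Taking $B=\{i\}$ or $B=S\setminus\{i\}$ translates $u_i$ by $\lambda$ or $-\lambda$, where $\lambda=\log(1+\kappa)$.

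Next, translate every coordinate by $-M\lambda$. Set $P(S)=\beta^j$ with $j\ge1$, condition on $\{i,*\}$, and translate back. As $M\to\infty$, the probability of the event $\{i,*\}$ tends to $1-\beta^j$. So we can translate $u_i$ by
$$\lambda_j=\log\Big(1+\frac{\kappa}{1-\beta^j}\Big).$$
The differences $\lambda_j-\lambda$ are positive and tend to zero. Together with $-\lambda$, they generate a dense subsemigroup of $\mathbb R$. This proves (a).

**(b)** Use (a) to multiply $r_2,\dots,r_d$ by a small $\eta$. Set $P(S)=1$ (the case $j=0$), condition on $\{1\}$, and undo the scaling. By (1), $r_1$ becomes $r_1+\kappa/P(0)$, which tends to $(1+\kappa)r_1+\kappa$ as $\eta\to0$. The other coordinates are unchanged. Rescaling $r_1$ before and after gives $r_1\mapsto r_1+t$ for any $t>0$. This is the flow of $e^{-u_1}e_1$.

**(c)** Let $B\subseteq\{2,\dots,d\}$, let $A=\{1,*\}\cup B$, and let $\eta$ be a small power of $\beta$. Multiply $r_1$ by $\eta$ and the other $r_i$ by $\eta^2$. Then set $P(*)=\eta^2$. In terms of the original $r$, and up to relative errors $O(\eta)$, we now have
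$$P(0)=P(A^c)=1,\qquad P(1)=P(A)=\eta r_1,\qquad P(i)=\eta^2r_i\quad(i\ge2).$$
Now set $P(A)=\beta$. To the same accuracy,
$$P(0)=\alpha,\qquad P(*)=\frac{\beta\eta}{r_1},\qquad P(i)=\begin{cases}\beta\eta\,r_i/r_1&i\in B,\\ \alpha\eta^2r_i&i\ge2,\ i\notin B.\end{cases}$$

Exchange the names of the worlds $1$ and $*$. Part (a) applies under the new names and removes the constant factors. As $\eta\to0$, we obtain the linear map $\Pi_B$ that sends $u_1$ to $-u_1$, sends $u_i$ to $u_i-u_1$ for $i\in B$, and fixes the other coordinates.

Two such steps restore the original names. The compositions $\Pi_\emptyset\circ\Pi_{\{i\}}$ and $\Pi_{\{i\}}\circ\Pi_\emptyset$ are the elementary maps $u_i\mapsto u_i-u_1$ and $u_i\mapsto u_i+u_1$. Any index can play the role of 1, and elementary maps generate $SL_d(\mathbb Z)$. ∎

### A.3 The Volume Bound (Proposition 4)

Represent a belief by $\log P$ in the $(d+1)$-dimensional space $\mathbb R^W/\mathbb R\mathbf 1$. Let $A\ne W$ be an event and put $p=P(A)$. View the signed measure $\ell=(P\mid A)-(P\mid A^c)$ as a linear functional on this space. Then $dp=p(1-p)\ell$. By (1), the derivative of $C_A$ is
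$$M=I-s\,\mathbf 1_A\otimes\ell,\qquad s=\frac{\kappa(1-p)}{p+\kappa}\in(0,1).$$
Since $\ell(\mathbf 1_A)=1$, we have
$$\det M=1-s,\qquad(\det M)\,M^{-1}=(1-s)I+s\,\mathbf 1_A\otimes\ell .\tag{2}$$

Normalize the determinant by $\det(\mathbf 1_1,\dots,\mathbf 1_d,\mathbf 1_*)=1$. To tangent vectors $\xi_1,\dots,\xi_d$, associate the signed measure
$$\nu(w)=\det(\xi_1,\dots,\xi_d,\mathbf 1_w),\qquad w\in W .$$
It has total mass zero, so $|\nu(B)|\le\frac12\|\nu\|_1$ for every event $B$. By (2), applying $M$ to the vectors replaces $\nu$ with
$$\nu'=(1-s)\nu+s\,\nu(A)\,\ell .$$
Since $\|\ell\|_1=2$, it follows that $\|\nu'\|_1\le\|\nu\|_1$.

For the family $P_u$, we start with $\xi_i=\mathbf 1_i$. Then $\nu=\delta_*-\delta_0$, which has norm 2. At the end of the lesson, the Jacobian determinant in question is $\nu(*)$, and $|\nu(*)|\le\frac12\|\nu\|_1\le1$. ∎

### A.4 The Universality Theorem (Theorem 2)

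In Steps 1 and 2, let $d\ge2$, and let $\mathcal V$ be the set of smooth fields captured with one extra world. It is closed under three operations:

- nonnegative linear combinations, by the Lie–Trotter product formula;
- locally uniform convergence to a smooth limit, by Grönwall's inequality;
- pullback by a diffeomorphism $\Psi$ of $\mathbb R^d$ such that $\Psi$ and $\Psi^{-1}$ are attainable.

**Step 1: divergence-free fields.** Let $m,v\in\mathbb Z^d$ satisfy $m\cdot v=1$. Then $v$, followed by a suitably oriented basis of $m^\perp\cap\mathbb Z^d$, forms the columns of a matrix in $SL_d(\mathbb Z)$. The first row of its inverse is $m$. Pulling back $e^{-u_1}e_1$ by this inverse shows that $e^{-m\cdot u}v\in\mathcal V$.

Now let $m$ be primitive, meaning that its entries have greatest common divisor 1, so that such a $v$ exists. Let $w\in\mathbb Z^d$ satisfy $m\cdot w=0$. Replace $v$ by $v\pm Nw$, divide by $N$, and let $N\to\infty$. This gives $\pm e^{-m\cdot u}w\in\mathcal V$. In particular,
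$$(\partial_jH)\,e_i-(\partial_iH)\,e_j\in\mathcal V\tag{3}$$
whenever $H$ is a real linear combination of functions $e^{-m\cdot u}$ with $m$ primitive.

Such $H$ are $C^1$-dense on compact sets. To see this, put $z_i=e^{-u_i}$. By Weierstrass's theorem, the monomials $z^m$ with $m_1\ge1$ span a $C^1$-dense space. By the same theorem in the variable $z_2^{m_1}$, the factor $z_2^{m_2}$ is a $C^1$-limit of combinations of the powers $z_2^{1+km_1}$, $k\ge0$. The resulting exponent vectors are primitive.

So (3) holds for every smooth $H$. By the Poincaré lemma, every smooth divergence-free field is a sum of fields of the form (3). It therefore belongs to $\mathcal V$.

**Step 2: nonpositive divergence.** Let $\mathcal D$ be the set of smooth functions $\rho$ such that some field in $\mathcal V$ has divergence $-\rho$. By Step 1, every smooth field with that divergence then lies in $\mathcal V$, including $-\big(\int_0^{u_1}\rho\,du_1\big)e_1$. Hence $\mathcal D$ is a convex cone, closed under locally uniform convergence to smooth limits.

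Step 1 also shows that $\mathcal D$ is closed under composition with the flow of any complete divergence-free field. This includes translations. By Riemann sums, $\mathcal D$ is therefore closed under convolution with nonnegative test functions.

We know that $e^{-u_1}\in\mathcal D$. Let $\chi\ge0$ be a test function of $(u_2,\dots,u_d)$. Compose $e^{-u_1}$ with the map $(\varepsilon u_1,u_2/\varepsilon,u_3,\dots)$, and then with the shear $u_1\mapsto u_1-\varepsilon^{-1}\log(\chi+\varepsilon)$. The result is $e^{-\varepsilon u_1}(\chi+\varepsilon)$. Letting $\varepsilon\to0$ gives $\chi\in\mathcal D$.

The field $(\tanh u_1,\,-u_2\operatorname{sech}^2u_1,\,0,\dots,0)$ is complete and divergence-free. Its time-$T$ map is
$$\big(\psi_T(u_1),\ u_2/\psi_T'(u_1),\ u_3,\dots\big),\qquad\psi_T(u_1)=\operatorname{arsinh}(e^T\sinh u_1).$$
Thus $\chi(u_2/\psi_T'(u_1),u_3,\dots)\in\mathcal D$. As $\chi$ runs through an approximate identity, these functions converge vaguely to the measure $\mu_T=\psi_T'(u_1)\,du_1$ on the first axis. Since $\psi_T/T$ tends to the sign function, $\mu_T/(2T)$ converges vaguely to the unit mass at the origin.

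Convolution with a fixed test function $\rho\ge0$ turns both vague limits into locally uniform ones. Hence $\rho\in\mathcal D$. Using cutoffs, every smooth $\rho\ge0$ belongs to $\mathcal D$. This proves the converse in (b).

**Step 3: two extra worlds.** Let $V$ be any smooth field on $\mathbb R^d$, with $d\ge1$. Adjoin one extra world to $S$, and call its log-odds $w$. Condition once on that world and then once on $S$. This preserves $u$, and gives the two events probabilities at least $\alpha\beta$ and $\alpha$. So $w$ now lies in a fixed compact set.

The field $\big(V(u),\,-w\operatorname{div}V(u)\big)$ on $\mathbb R^{d+1}$ is divergence-free. Step 1 captures it using the other extra world. Its trajectories exist as long as those of $V$, and project onto them. This proves (a).

**Step 4: continuous maps.** By approximation, assume that $F$ is smooth. Adjoin $d$ worlds, with log-odds $w\in\mathbb R^d$. Conditioning once on each of them and then on $S$ brings $w$ into a compact set. Now use Step 2 on $\mathbb R^{2d}$, with the last extra world, to follow three fields in turn:

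1. $(0,-w)$ for a long time, which brings $w$ close to $0$;
2. $(0,F(u))$ for time 1, which brings $w$ close to $F(u)$;
3. $(w,-u)$ for time $\pi/2$, which moves $w$ into the first $d$ coordinates.

This proves (c).

**Step 5: necessity.** Suppose that $V$ is captured with at most one extra world. Fix a closed ball $B$ and a small $t>0$, and let $F=\exp(tV)$. On $B$, the map $F$ is a uniform limit of smooth maps $G$ with $|\det DG|\le1$. With one extra world this is Proposition 4. With none, it follows from the formula $\det M=1-s$ in (2), which holds on any $W$.

By homotopy invariance of degree, each compact subset of the interior of $F(B)$ lies in $G(B)$ once $G$ is close enough to $F$. Hence $\operatorname{vol}F(B)\le\operatorname{vol}B$. Differentiating at $t=0$ gives $\int_B\operatorname{div}V\le0$. Since $B$ was arbitrary, $\operatorname{div}V\le0$. ∎

### A.5 Exact Simulation (Theorem 5)

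A *layer* is a map $[0,1]^m\to(0,1)^{m'}$ each of whose coordinates has the form $g/(g+g')$, where $g$ and $g'$ are affine and strictly positive on the closed cube. We call the coordinates *registers*.

**$F$ is a composition of layers.** Write $F_i=Q_i/(Q_i+Q_i')$, with polynomials $Q_i,Q_i'$ that are positive on the cube. They remain positive on $[-2\varepsilon,1+2\varepsilon]^d$ for some rational $\varepsilon>0$.

A polynomial that is strictly positive on a box has positive Bernstein coefficients in all sufficiently high degrees; see Handelman (1988) for the general form of this fact. So each $Q_i$ and $Q_i'$ is a positive combination of products of the functions
$$x_j+2\varepsilon,\qquad 1-x_j+2\varepsilon .\tag{4}$$

Say that a quantity is *held* at some stage if it is an affine function of the current registers that is strictly positive on their closed cube. The first layer sends $x_j$ to $(x_j+\varepsilon)/(1+2\varepsilon)$, after which the quantities (4) are held. Positive constants are held, and so are positive combinations of held quantities.

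Suppose that $f$ and $h$ are held. Choose $c>0$ and $c'$ with $c<f/h<c'$ on the whole cube of registers, and put $g=f-ch$ and $g'=c'h-f$. The new register $z=g/(g+g')$ satisfies
$$f/h=c+(c'-c)z .$$
So $f/h$ is held at the next stage. This lets us copy, invert and multiply, since $fh=f/(1/h)$.

We can therefore accumulate all the $Q_i$ and $Q_i'$, one term at a time. A last layer outputs $F$. Each stage has $O(d)$ registers, and each affine function involves a bounded number of them. We discard registers that are never used, and add a copying layer if needed so that the number $D$ of layers is even.

**Two Jeffrey updates perform a layer.** We specify block masses up to a common factor. Every affine function that is positive on the cube has the form
$$g=c_g+\sum_i\mu_i\xi_i,$$
where $c_g>0$, each $\mu_i>0$, and each $\xi_i$ is a register or one minus a register.

For each such term in layer $j+1$, create a pair of worlds whose conditional probabilities will be the register and its complement. These pairs form *bank* $j$. Bank 0 is the exception. It consists of the pairs $(a_i,b_i)$, each of which serves both terms $x_i$ and $1-x_i$ of the first layer. Bank $D$ has one pair for each output.

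Suppose that bank $j$ stores its registers correctly. Consider a register $g/(g+g')$ of layer $j+1$ that is needed in $k$ pairs of bank $j+1$. We use the following two updates, in which every world not mentioned is a singleton block of mass 1.

- **Update $N_j$.** Each pair of bank $j$ is a block, whose mass is the coefficient $\mu_i$ of its term. One of its worlds then has mass $\mu_i\xi_i$. Each world of bank $j+1$ is a singleton block. In the $k$ pairs above, the first worlds get mass $c_{g'}/k$ and the second worlds get mass $c_g/k$.
- **Update $M_j$.** One block contains the $k$ second worlds and the worlds carrying the terms of $g$. Its current mass is exactly $g$, and we assign it mass $k/c_g$. Each second world then has mass $1/g$. The corresponding block for $g'$ gives each first world mass $1/g'$.

The odds in each new pair are now $g:g'$, as required. They do not depend on the previous contents of bank $j+1$.

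Bank $j$ is last used in $M_j$, and bank $j+2$ is first used in $N_{j+1}$. So all even banks can share one set of $O(d)$ worlds, and all odd banks another. We identify bank $D$ with bank 0. ∎

If $F$ has rational coefficients, all the masses in this construction can be chosen rational.

### A.6 Undecidability (Theorem 6)

**Lemma 7.** *There is a polynomial map $F:[0,1]^3\to(0,1)^3$ with rational coefficients such that it is undecidable whether the orbit of a given rational interior point converges.*

*Proof.* We use a theorem of Minsky (1967, §14.2). There is a finite program acting on one positive integer, with instructions "multiply by $k$" and "if divisible by $k$, divide by $k$ and jump", for which halting on a given input is undecidable.

Run this program on a finite-state machine with states $q\in\mathbb N$ and two counters $m,n$. At each step the machine sees which counters are zero, and changes each by at most 1. An instruction takes two *transfers*. The first empties $m$ into $n$ while tracking the residue modulo $k$. The second empties $n$ into $m$ at rate $k$, $1/k$ or 1. Once the program halts, the machine stays in one state and increments both counters forever.

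During a transfer both counters are monotone, and each changes at bounded intervals. Each counter is zero at some time in any two consecutive transfers. Summing geometric series, we get a constant $B$, independent of the input, such that
$$\sum_{t\in I}\big(4^{-m_t}+4^{-n_t}\big)\le B\tag{5}$$
for every time interval $I$ throughout which a given counter is nonzero.

We encode a configuration by a point $(s,x,y)$ near $(q,4^{-m},4^{-n})$. Consider the disjoint boxes in which $|s-q|\le\frac14$ and each of $x,y$ lies in $[0,\frac38]$ or in $[\frac23,\frac32]$. The first interval represents a positive counter and the second a zero counter. Each box determines the next state $q'$ and the counter changes $\Delta m,\Delta n$. On that box, put
$$\Sigma=q',\qquad G_1=\begin{cases}4^{-\Delta m}&x\le\frac38,\\ 4^{-\Delta m}/x&x\ge\frac23,\end{cases}$$
and define $G_2$ likewise from $y$ and $\Delta n$. Extend these functions smoothly to $\mathbb R^3$, with compact support.

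The map $(\Sigma,xG_1,yG_2)$ simulates the machine, and it erases the error in a counter whenever that counter is zero. It is bounded, so it sends some large cube $[-R,R]^3$, with $R$ an integer, into its interior.

Replace $\Sigma,G_1,G_2$ by polynomials with rational coefficients that agree with them at the finitely many points $(q,0,0)$. By Weierstrass approximation and interpolation, we can make the errors and their first partial derivatives at most $\delta$ on the cube. For small $\delta$, the resulting polynomial map still sends the cube into its interior. Start it at the exact encoding of an initial configuration.

We claim that, for small $\delta$ and all $t$,
$$|s_t-q_t|\le\tfrac14,\qquad 4^{m_t}x_t,\ 4^{n_t}y_t\in[\tfrac23,\tfrac32].\tag{6}$$
Suppose that (6) holds up to time $t$, and put $\gamma_\tau=|s_\tau-q_\tau|+x_\tau+y_\tau\le4$ for $\tau\le t$. By the mean value theorem, each of the three approximation errors at time $\tau$ is at most $\delta\gamma_\tau$. In particular,
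$$|s_{\tau+1}-q_{\tau+1}|\le\delta\gamma_\tau .\tag{7}$$

Let $t_0\le t$ be the last time at which $m=0$, or $0$ if there is none. Since $G_1\ge\frac16$ on the boxes, (5)–(7) give
$$\big|\log(4^{m_{t+1}}x_{t+1})\big|\le12\,\delta\sum_{\tau=t_0}^t\gamma_\tau\le12\,\delta\,\frac{4+\frac32B}{1-\delta}.$$
The same bound holds for $y$. For small $\delta$, chosen independently of the input, this proves (6) at time $t+1$.

If the program halts, then $x_t,y_t\to0$ by (6), and $s_t$ converges by (7). If it does not halt, then $x_t\ge\frac23$ infinitely often and $x_t\le\frac38$ infinitely often. So the orbit converges exactly when the program halts. Rescaling the cube to $[0,1]^3$ finishes the proof. ∎

**Proof of Theorem 6.** Apply the construction of Section A.5 to this $F$. This time keep the banks $0,\dots,D-1$ disjoint, while still identifying bank $D$ with bank 0.

The updates $N_j$ and $M_j$ involve only banks $j$ and $j+1$. For even $j$, these pairs of banks are disjoint and cover $W$. The same is true for odd $j$. So we can merge the updates into four Jeffrey observations,
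$$N_{\rm even},\quad M_{\rm even},\quad N_{\rm odd},\quad M_{\rm odd}.$$
One round advances the contents of every even bank by two layers.

Given a rational interior point $x$, choose a positive rational prior in which each even bank $j<D$ stores the registers obtained from $x$ after $j$ layers. After $t$ rounds, bank 0 stores $F^{\lceil2t/D\rceil}(x)$.

For large $t$, the entire belief after round $t$ is a fixed continuous function of the contents of bank 0 at the ends of the preceding $D/2$ rounds. So the beliefs converge if the orbit of $x$ does. Conversely, the worlds of bank 0 have probabilities bounded away from zero at the ends of rounds, so convergence of the beliefs implies convergence of the orbit. Lemma 7 now gives the theorem. ∎
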